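# Deciding Equivalence of Separable Higher-Order Programs via Independent Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation up to separation simplifies an equivalence proof by cutting two stateful programs into independent parts, but it must cut both in the same place. We ask what can be done when each program separates and the two have no cut in common. For a call-by-value language with local higher-order state, we show that the cuts can be chosen independently: a game that keeps one connected component of each program is sound and complete for contextual equivalence. Using this game we prove that equivalence is decidable, at all types, for *separable* programs. These are the programs whose individual closures, stack frames, stored values and running terms stay bounded in size, and whose heap components have boundedly many locations. The heap, the call stack and the number of exported closures may all be unbounded. The class strictly extends those of Jaber and of Koutavas, Lin and Tzevelekos. In contrast, contextual approximation is undecidable for separable programs.

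**Keywords:** Contextual equivalence · up-to techniques · separation · operational game semantics · pushdown systems.

## 1 Introduction

Two expressions are contextually equivalent when no program context can tell them apart. For higher-order programs with local state, even very small expressions have infinitely many configurations to examine. The context may create any number of objects, keep every closure it receives, and nest calls to any depth.

Koutavas, Lin and Tzevelekos [10] attack this problem with *up to separation*, the most effective technique in the evaluation of their tool Hobbit. If the functions known to the context fall into two groups that use disjoint parts of the store, the groups are explored separately. The rule acts on a *pair* of configurations, so the same grouping must work for both programs.

Sharing, however, is an implementation choice. One program may share a buffer between all objects, and another between the methods of each object. Each program then falls into small pieces while the pair cannot be cut at all. This raises the question we study.

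> If each of two programs is kept small by separation on its own, is their equivalence decidable?

We answer it for the language $\lambda^{\mathsf{imp}}$ of [10] (Sec. 3) with three results.

1. We introduce *bisimulation up to independent separation* (Sec. 5). It tracks one connected component of each program, and the two components need only overlap. It is sound and complete for all programs (Thm. 14).
2. Contextual equivalence is decidable, at all types, for *separable* programs (Thm. 17). For such a program, some bound limits the size of each closure, frame, stored value and running term, and the number of locations in each heap component. The algorithm need not be given the bound.
3. Contextual approximation is undecidable for separable programs, already with four locations per component (Thm. 18).

The third result shows why the second does not follow from exploring the two programs in lock-step. Two separable programs that are cut in different places can jointly simulate a machine with an undecidable reachability problem. Our procedure avoids that system by using the equivalence under test to discard most of it.

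*Related work.* We build on the trace semantics of Laird [12] and its presentation in [10]. The closest decidability results are those of Jaber [8], for finitary programs that do not allocate inside functions, and of Koutavas, Lin and Tzevelekos [11], for programs whose configurations are bounded apart from the stack. The latter paper also gives a complete version of up to separation, which still cuts both programs alike. Sec. 8 compares these and other results with ours.

Decomposition was used to compare finite parallel systems by Groote and Moller [6]. Our components are created and split dynamically, and they share a stack. Our soundness proof is an induction in the style of assume-guarantee reasoning [13]. The algorithm uses data independence [17], recycling of names (cf. [2]), and pushdown reachability with alternation and regular tests [1,5].

## 2 High-Level Intuitions

We call the program *proponent* and its context *opponent*. A *component* is a maximal group of closures and stack frames linked by shared locations.

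**Example 1.** The following factories create objects with a private bit and two methods. Method `neg` uses a scratch cell `t`, which is global in $M$ and belongs to the object in $N$.

```
M = ref t = false in
    fun () -> ref x = false in
      let neg y = t := y; not !t in
      let flip () = x := not !x; !x in (flip, neg)

N = fun () -> ref x = false in ref t = false in
      let neg y = t := y; not !t in
      let flip () = x := neg !x; !x in (flip, neg)
```

Write $\mathit{new}$ for the factory. After $n$ objects have been created, the components are:

$$
\begin{aligned}
M:&\quad \{\mathit{new},\mathit{neg}_1,\dots,\mathit{neg}_n\},\ \{\mathit{flip}_1\},\dots,\{\mathit{flip}_n\}\\
N:&\quad \{\mathit{new}\},\ \{\mathit{flip}_1,\mathit{neg}_1\},\dots,\{\mathit{flip}_n,\mathit{neg}_n\}.
\end{aligned}
$$

No component has more than two locations. Yet no nonempty proper subset of the functions is a union of components on both sides, so the rule of [10] cannot split this pair.

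Our game keeps one component of $M$ and one of $N$, for instance $\{\mathit{flip}_1\}$ and $\{\mathit{flip}_1,\mathit{neg}_1\}$. A call to $\mathit{flip}_1$ is run on both sides and the responses are compared. A call to $\mathit{neg}_1$ is run in $N$ alone. We assume that $M$ would have responded in the same way, and we know that its tracked component would not have changed. The assumption is checked in another branch of the game, where $\mathit{neg}_1$ is tracked on both sides.

The stack complicates this picture in two ways.

**Example 2.** In the expressions below, `_bot_` diverges.

```
M_b = fun f -> f (fun () -> b); _bot_
W   = fun f -> ref x = false in
        f (fun () -> x := true); if !x then () else _bot_
```

The programs $M_{\mathsf{true}}$ and $M_{\mathsf{false}}$ export different closures. They are nevertheless equivalent, because the pending frame can never return. So a frame may be forgotten only if it can return.

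The frame of $W$ can return, but only after opponent has called a certain closure. So removing a forgotten frame from the stack may require further calls. These calls stay in an untracked part of one program, but they might disturb the tracked component of the other.

The second difficulty is resolved by taking a *shortest* way to remove the frame. In either program, a shortest way cannot touch an unrelated component. Equivalent programs have the same shortest ways, so both tracked components are left alone.

## 3 Language and Semantics

The language $\lambda^{\mathsf{imp}}$ is a simply typed call-by-value lambda calculus with recursion and local references, which may hold functions.

$$
\begin{aligned}
T &::= \mathsf{bool}\mid\mathsf{int}\mid\mathsf{unit}\mid T\to T\mid T_1*\dots*T_n\\
v &::= c\mid x\mid \mathsf{fix}\,f(x).e\mid(\vec v)\\
e &::= v\mid(\vec e)\mid op(\vec e)\mid e\,e\mid \mathsf{if}\ e\ \mathsf{then}\ e\ \mathsf{else}\ e\mid\mathsf{let}\ (\vec x)=e\ \mathsf{in}\ e\\
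&\quad\ \mid \mathsf{ref}\ l=v\ \mathsf{in}\ e\mid\ !l\mid l:=e
\end{aligned}
$$

Here $op$ ranges over the usual arithmetic and boolean operations. Locations $l$ are bound by $\mathsf{ref}$ and are not values. A store $s$ maps finitely many locations to values. Reduction $\langle s;e\rangle\to\langle s';e'\rangle$ is the standard left-to-right one, with evaluation contexts $E$. It is deterministic up to the choice of fresh locations.

We write $\mathrm{fl}(X)$ for the free locations of $X$. A *program* is a typed expression with no free variables or locations.

**Definition 3 (Contextual Equivalence).** For programs of the same type, $e_1$ *approximates* $e_2$, written $e_1\sqsubseteq e_2$, if every context of type $\mathsf{unit}$ that terminates with $e_1$ terminates with $e_2$. We write $e_1\equiv e_2$ if each approximates the other.

## 4 The LTS and Its Components

We recall the LTS of [10], without its $\bot$ configuration. Values are extended with typed abstract function names $\alpha$. An *opponent value* $u$ is built from constants, tuples and abstract names.

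An opponent configuration $\langle\Gamma;K;s\rangle$ consists of a map $\Gamma$ from indices to the functions known to opponent, a stack $K$ of frames, and a store. A proponent configuration also has a running term. Opponent moves are underlined.

$$
\begin{aligned}
\langle\Gamma;K;s\rangle&\xrightarrow{\underline{\mathsf{app}}(i,u)}\langle\Gamma;K;s;e\rangle&&\text{if }\Gamma(i)\,u\succ e\\
\langle\Gamma;E,K;s\rangle&\xrightarrow{\underline{\mathsf{ret}}(u)}\langle\Gamma;K;s;E[u]\rangle\\
\langle\Gamma;K;s;e\rangle&\xrightarrow{\tau}\langle\Gamma;K;s';e'\rangle&&\text{if }\langle s;e\rangle\to\langle s';e'\rangle\\
\langle\Gamma;K;s;E[\alpha\,v]\rangle&\xrightarrow{\mathsf{app}(\alpha,D)}\langle\Gamma,\Gamma';E,K;s\rangle&&\text{if }v=D[\Gamma']\\
\langle\Gamma;K;s;v\rangle&\xrightarrow{\mathsf{ret}(D)}\langle\Gamma,\Gamma';K;s\rangle&&\text{if }v=D[\Gamma']
\end{aligned}
$$

The value $u$ has the appropriate type, and its names are distinct and fresh. The pattern $D$ is $v$ with each function, abstract or not, replaced by a hole with a fresh index. The relation $\succ$ performs one beta step, unless the function is an abstract name, in which case it does nothing.

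A *complete trace* of $e$ is a sequence of moves leading from $\langle\cdot;\cdot;\cdot;e\rangle$ to an opponent configuration with empty stack.

**Theorem 4 ([12]; see also [9,10]).** For programs of the same type, $e_1\sqsubseteq e_2$ iff every complete trace of $e_1$ is a complete trace of $e_2$.

We make four adjustments to this LTS.

- Opponent uses two fixed abstract names at each function type, with no freshness condition.
- The *roots* of a configuration are the entries of $\Gamma$, the frames of $K$ and the running term, counted as occurrences. Locations unreachable from the roots are removed at once.
- When a frame is pushed, the part of the store reachable from that frame and from no other root is *packed* into it. Those locations are bound in the frame. They return to the store under fresh names when the frame is resumed.
- A program $e$ starts in the opponent configuration $C_e$, whose only root is the frame $[\cdot]_{\mathsf{unit}};e$.

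From now on "configuration" means opponent configuration unless stated otherwise, and configurations are taken up to renaming of locations.

A *round* $C\xrightarrow{a}C'$ consists of an opponent move, some $\tau$-steps and a proponent move. The label $a$ records the two moves and determines $C'$. The *subject* of the round is the root that opponent activates, namely the function called or the top frame. The change in stack height can be read off $a$.

Let $L(C)$ be the set of words of rounds that lead from $C$ to a configuration with empty stack. We call $C$ *live* if $L(C)\neq\emptyset$. A *live round* $C\overset{a}{\Rightarrow}C'$ is a round with $C'$ live. The lemmas of this section are proved in Appendix A.

**Lemma 5.** For programs of the same type, $e_1\sqsubseteq e_2$ iff $L(C_{e_1})\subseteq L(C_{e_2})$.

**Definition 6 (Components).** In an opponent or proponent configuration, join each root $r$ to the locations in $\mathrm{fl}(r)$, and each location $l$ to those in $\mathrm{fl}(s(l))$. A *component* is a connected component of this undirected graph. It is itself a configuration, with its frames in the inherited order. A configuration with exactly one component is *connected*.

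Every component contains a root, and a root without free locations is a component by itself.

**Lemma 7 (Frame).** Let the subject of $a$ lie in the component $F$ of $C$, and let the new indices of $a$ be fresh for $C$. Then $C$ has a round $C\xrightarrow{a}C'$ iff $F$ has a round $F\xrightarrow{a}F'$. In that case the components of $C'$ are those of $F'$ together with the components of $C$ other than $F$.

**Lemma 8 (Liveness).** A configuration is live iff all its components are live. Hence, if $C$ is live in Lem. 7, then $a$ is a live round of $C$ iff it is a live round of $F$.

Let $C$ be live with stack height $h>0$. A *discharge* of $C$ is a sequence of live rounds from $C$ that ends the first time the height drops to $h-1$. Every word of $L(C)$ begins with one. The set of discharges depends only on $L(C)$ and $h$.

**Lemma 9 (Discharge).** Let $F$ be a component of a live configuration $C$, and suppose $C$ has a top frame outside $F$. Then no round of a shortest discharge of $C$ has its subject in $F$. In particular, $F$ is still a component afterwards.

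## 5 Up to Independent Separation

The game is played on two configurations together with a record of how they overlap.

**Definition 10 (Position).** A *position* $P=(\Gamma,K,s_1,s_2)$ consists of a finite map $\Gamma$ from indices to pairs of functions, a stack $K$ of pairs of frames, and two stores. These pairs are its *entries*. One coordinate of an entry, but not both, may be a *blank* $\bullet$. For $j=1,2$, the *side* $P_j$ is the configuration formed by $s_j$ and the non-blank $j$-th coordinates.

The subject of a round in $P$ is the entry at the index called, or the top entry of $K$. Side $j$ *takes part* in the round if the $j$-th coordinate of that entry is not blank.

**Definition 11 (Step and Clash).** Let $a$ have a subject in $P$, and let its new indices be fresh for $P$. There is a *step* $P\xrightarrow{a}P'$ if every side that takes part has the live round $a$. The position $P'$ is obtained as follows.

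- The sides that take part perform the round, and any other side is unchanged.
- If opponent returned, the top entry is removed.
- The new functions, and the new frame if there is one, form new entries. These are blank on a side that does not take part.

We say that $P$ *clashes* if, for some such $a$, both sides take part and exactly one of them has the live round $a$.

**Definition 12 (Focus).** Components $F$ of $P_1$ and $G$ of $P_2$ *meet* if some entry has its first coordinate in $F$ and its second in $G$. In that case the *focus* $P[F,G]$ is obtained by blanking all first coordinates outside $F$ and all second coordinates outside $G$, deleting the entries $(\bullet,\bullet)$, and restricting the stores. Its sides are $F$ and $G$.

**Definition 13 (Bisimulation up to Independent Separation).** A set $\mathcal R$ of foci is *closed* if, whenever $P\in\mathcal R$ and $P\xrightarrow{a}P'$, every focus of $P'$ is in $\mathcal R$. It is a *bisimulation up to independent separation* if it is closed and none of its members clashes.

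For programs $e_1,e_2$, let $P^0$ be the focus whose only entry pairs the frames of $C_{e_1}$ and $C_{e_2}$. Let $\mathcal R(e_1,e_2)$ be the least closed set containing $P^0$.

**Theorem 14 (Soundness and Completeness).** For any two programs of the same type, $e_1\equiv e_2$ iff $\mathcal R(e_1,e_2)$ is a bisimulation up to independent separation.

The proof is in Appendix B. The theorem assumes no finiteness. It is not an algorithm by itself, since steps refer to liveness.

**Example 15.** In Ex. 1 every round is live. Apart from $P^0$, the game reaches three kinds of foci.

| Side $M$ | Side $N$ | Common entry |
|---|---|---|
| $\mathit{new}$ and some $\mathit{neg}$ methods | $\mathit{new}$ | $\mathit{new}$ |
| $\mathit{new}$ and some $\mathit{neg}$ methods | $\mathit{flip}_i,\mathit{neg}_i$ | $\mathit{neg}_i$ |
| $\mathit{flip}_i$ | $\mathit{flip}_i,\mathit{neg}_i$ | $\mathit{flip}_i$ |

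In the first two kinds, the response of the common entry does not depend on the store. In the third, the two cells `x` start equal and every step keeps them equal. There is no clash, so $M\equiv N$.

## 6 Deciding Equivalence

The *size* of a term is its number of symbols, where an integer $n$ counts as $|n|+1$, as in [11]. The size of a frame includes its packed store.

**Definition 16 (Separable Programs).** An opponent or proponent configuration is *$b$-small* if each root and each stored value has size at most $b$, and each component has at most $b$ locations. A program $e$ is *$b$-separable* if all opponent and proponent configurations reachable from $C_e$ are $b$-small. It is *separable* if this holds for some $b$.

The definition restricts neither types nor the use of higher-order store. There may be unboundedly many components, and one component may contain unboundedly many closures and frames. Unbounded integer data and unboundedly deep internal recursion are excluded.

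**Theorem 17 (Decidability).** There is a procedure which, given two programs of the same type, correctly reports whether they are contextually equivalent whenever it halts. If both are $b$-separable, it halts in time elementary in $b$ and their sizes. The bound $b$ is not part of the input.

The proof, in Appendix C, has three parts.

First, foci are encoded as configurations of a pushdown system. A focus has boundedly many locations, so its functions take finitely many forms, and duplicates can be dropped. Frames that leave the focus while deep in the stack are blanked lazily.

Second, by the proof of Lem. 8, liveness of a component is an alternating reachability property. It is therefore a regular property of the encoding, and the pushdown system can test it.

Third, the procedure tries increasing bounds. For each bound it computes a lower and an upper approximation of liveness. It answers once the game stays within the bound and the approximations agree wherever the game consults them.

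## 7 Undecidability of Approximation

The completeness half of Thm. 14 uses both trace inclusions, because a round played on either side alone must be matched by the other program. The next result shows that no effective one-directional analogue exists.

**Theorem 18.** It is undecidable whether $M\sqsubseteq N$ for separable programs $M,N$. This holds even if a separability bound is given and no component ever has more than four locations.

*Proof.* A *one-dimensional pushdown vector addition system with resets* has finitely many states, a stack, and a counter in $\mathbb N$. Its instructions push or pop a given symbol, increment the counter, decrement it if it is positive, or reset it to zero. Schmitz and Zetzsche [16, Thm. 1] prove that it is undecidable whether such a system can reach a given state $q_f$ from $(q_0,\varepsilon,0)$. We may assume that $q_0\neq q_f$ and that every transition $(q,x,q')$ has a single instruction $x$.

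Add a sink state with no transitions. Encode states, instructions and transitions as tuples of booleans. Let `next(q,d,x)` be $q'$ if $d$ encodes a transition $(q,x,q')$, and the sink otherwise. Each of the following programs returns an increment function, a reset function, and one push function for every stack symbol $z$.

```
M = ( fun d -> ref u = true in
               fun d' -> if !u then u := false else _bot_,
      fun d -> (),
      ..., fun (d, f) -> let y = f () in (), ... )

N = ref q = q0 in ref c = (fun d -> (), fun () -> ()) in
    let fire (d, x) = q := next (!q, d, x);
                      if !q = qf then _bot_ else () in
    let renew () = ref l = (fun d -> fire (d, dec)) in
      c := (fun d -> (!l) d, fun () -> l := (fun d -> ())) in
    renew ();
    ( fun d -> fire (d, inc); fst !c,
      fun d -> fire (d, reset); (snd !c) (); renew (),
      ..., fun (d, f) -> fire (d, push_z); fire (f (), pop_z), ... )
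```

Call the functions returned by the increment function *tokens*. In $M$, each token has one location of its own, and there are no other locations. In $N$, the main component contains `q`, `c` and the current `l`. During a reset it also contains the previous `l`. After the reset, that location holds a closed function and is shared only by the old tokens.

Every round takes a bounded number of steps or diverges at `_bot_`, and roots and stored values have finitely many forms. So both programs are separable, with a computable bound and at most four locations per component.

The programs play the same moves until one diverges. Program $M$ diverges exactly when a token is called for the second time, and $N$ diverges exactly when `q` becomes $q_f$. Every opponent configuration of $M$ is live, since opponent can return to all pending frames. By Lem. 5, $M\not\sqsubseteq N$ iff some play that calls each token at most once drives `q` to $q_f$.

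To each stage of such a play associate a triple $(q,w,n)$. Here $q$ is the content of `q`, the word $w$ lists the symbols of the pending push calls, and $n$ counts the uncalled tokens obtained since the last reset. A call to an older token leaves the triple unchanged. Every other round after initialisation either enters the sink or performs a transition of the system. In particular, calling a current token performs a decrement, and returning to a frame performs a pop. Conversely, every transition enabled at $(q,w,n)$ is performed by some round.

Hence $M\not\sqsubseteq N$ iff $q_f$ is reachable. ∎

A gap between equivalence and approximation also occurs for Idealized Algol with ground recursion, where it is inherited from deterministic pushdown automata [14]. Here the two stacks are synchronised, and the gap comes from the different ways in which the programs share their state.

## 8 Comparison with Existing Results

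Call a program *finitary* if it does not use $\mathsf{int}$, stores only function-free values, and has no recursion other than `_bot_`. For these programs the size conditions of Def. 16 are automatic (Appendix D).

**Proposition 19.** A finitary program is separable iff the number of locations per component is bounded over its reachable opponent and proponent configurations.

Jaber [8] decides equivalence at all types for recursion-free programs over finite data that do not allocate inside function bodies. In $\lambda^{\mathsf{imp}}$, such a finitary program executes each of its allocations at most once, so it is separable by Prop. 19.

Koutavas, Lin and Tzevelekos [11] decide equivalence for *context-free* programs. In these, the total sizes of $\Gamma$ and of the store, and the size of the current term or frame, are bounded. They are separable by definition.

Both inclusions are strict, even up to equivalence. Any program equivalent to those of Ex. 1 exports unboundedly many functions, so it is not context-free. After it creates $n$ objects, calls to their $\mathit{flip}$ methods reach $2^n$ inequivalent configurations with the same $\Gamma$ and an empty stack. So it cannot work with a fixed finite store either.

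Other results are incomparable with ours. Those of [4,7,15] restrict types and use contexts without higher-order store. Bunting and Murawski [3] handle finitary programs at all types and with unbounded heaps. Their contexts have control operators, which removes the stack discipline and gives a finer equivalence.

## 9 Conclusion

Two programs do not need a common cut for separation to apply. It suffices to compare one component of each at a time. For separable programs this makes equivalence decidable, although approximation is undecidable.

We have not implemented the procedure or optimised its complexity. Our undecidability proof uses higher-order store, and we leave open whether approximation is decidable for finitary separable programs. It would also be useful to combine Thm. 14 with the symbolic constants and state invariants of [10], in order to treat unbounded data.

## References

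1. Bouajjani, A., Esparza, J., Maler, O.: Reachability analysis of pushdown automata: application to model-checking. CONCUR (1997)
2. Bunting, B., Murawski, A.S.: Operational algorithmic game semantics. LICS (2023)
3. Bunting, B., Murawski, A.S.: Contextual equivalence for state and control via nested data. LICS (2024)
4. Cotton-Barratt, C., Hopkins, D., Murawski, A.S., Ong, C.-H.L.: Fragments of ML decidable by nested data class memory automata. FoSSaCS (2015)
5. Esparza, J., Kučera, A., Schwoon, S.: Model checking LTL with regular valuations for pushdown systems. Inf. Comput. 186 (2003)
6. Groote, J.F., Moller, F.: Verification of parallel systems via decomposition. CONCUR (1992)
7. Hopkins, D., Murawski, A.S., Ong, C.-H.L.: A fragment of ML decidable by visibly pushdown automata. ICALP (2011)
8. Jaber, G.: SyTeCi: automating contextual equivalence for higher-order programs with references. POPL (2020)
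9. Jaber, G., Murawski, A.S.: Complete trace models of state and control. ESOP (2021)
10. Koutavas, V., Lin, Y.-Y., Tzevelekos, N.: From bounded checking to verification of equivalence via symbolic up-to techniques. TACAS (2022). arXiv:2105.02541
11. Koutavas, V., Lin, Y.-Y., Tzevelekos, N.: Pushdown normal-form bisimulation: a nominal context-free approach to program equivalence. LICS (2024). arXiv:2311.01325
12. Laird, J.: A fully abstract trace semantics for general references. ICALP (2007)
13. Misra, J., Chandy, K.M.: Proofs of networks of processes. IEEE Trans. Softw. Eng. 7 (1981)
14. Murawski, A.S., Ong, C.-H.L., Walukiewicz, I.: Idealized Algol with ground recursion, and DPDA equivalence. ICALP (2005)
15. Murawski, A.S., Tzevelekos, N.: Algorithmic games for full ground references. Formal Methods Syst. Des. 52 (2018)
16. Schmitz, S., Zetzsche, G.: Coverability is undecidable in one-dimensional pushdown vector addition systems with resets. RP (2019). arXiv:1906.07069
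17. Wolper, P.: Expressing interesting properties of programs in propositional temporal logic. POPL (1986)

## A Proofs for Section 4

**Proof of Lem. 5.** Garbage collection and packing do not affect moves. Starting from $C_e$ only prefixes every trace with $\underline{\mathsf{ret}}(())$. It remains to justify the use of two names per type.

Let $\rho$ range over type-preserving maps from abstract names to the fixed ones. Reduction never compares names, so the responses of a program, including divergence, commute with $\rho$. Every sequence of opponent moves over the fixed names is the image under some $\rho$ of one with fresh names. So the complete traces over the fixed names are exactly the images of the original complete traces. Inclusion of the original sets therefore implies inclusion of the new ones.

Conversely, let $t$ be an original complete trace of $e_1$ but not of $e_2$. The programs have the same type, so they allow the same opponent moves after a common prefix. At the first deviation, $e_2$ either diverges or plays a move that differs from that of $t$ by more than the choice of fresh indices. Each proponent move contains at most one abstract name. Choose $\rho$ so that it keeps the names in these two moves apart, if they differ. Then $\rho(t)$ is a complete trace of $e_1$ and not of $e_2$. Now apply Thm. 4. ∎

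**Proof of Lem. 7.** Opponent values contain no locations. By induction on the transitions of the round, the running term and the locations of $F$ refer only to locations of $F$ and to fresh ones, and the same holds for the fresh ones. No other component refers to any of these. Reduction, garbage collection and packing therefore proceed identically in $C$ and in $F$, and leave the other components unchanged. This also gives the stated decomposition at every intermediate proponent configuration. ∎

**Proof of Lem. 8.** Let $\mathit{Fin}$ be the least set of connected configurations that contains $F$ whenever

- **(F1)** the stack of $F$ is empty, or
- **(F2)** there is a round $F\xrightarrow{a}F'$ with all components of $F'$ in $\mathit{Fin}$.

We show that $C$ is live iff all its components are in $\mathit{Fin}$. Applying this to $C$ and to each of its components proves the lemma.

Suppose $w\in L(C)$, and use induction on the length of $w$. If $w$ is empty, (F1) applies to every component. Otherwise let $C\xrightarrow{a}C'$ be the first round, with subject in $F$. All components of $C'$ are in $\mathit{Fin}$ by induction. By Lem. 7, this covers the components of $C$ other than $F$, and (F2) covers $F$.

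For the converse, use induction on the total size of the derivations for the components of $C$. If the stack is empty, $C$ is live. Otherwise let $F$ contain the top frame. Its derivation ends with (F2), for a round $a$ whose new indices we may take fresh for $C$. The subject of $a$ is a function of $F$ or the top frame of $C$, so $C\xrightarrow{a}C'$ by Lem. 7. The components of $C'$ have derivations of smaller total size. Hence $C'$ is live, and so is $C$. ∎

**Proof of Lem. 9.** Let $h$ be the stack height of $C$, and let $w$ be a shortest discharge, ending in $C'$. Colour the roots of $F$ red and all other roots of $C$ blue. Give each round of $w$, and the roots it creates, the colour of its subject. By Lem. 7, no component ever contains both colours.

The frames below height $h$ are not touched by $w$. The frame at height $h$ is blue initially, and it can be replaced or removed only by a round that has it as subject. So it stays blue until the last round, which is blue and removes it.

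Delete the red rounds from $w$ to obtain $w'$. By induction and Lem. 7, $w'$ can be played from $C$, the red part remains $F$, and the blue components and the order of blue frames are the same as at the corresponding point of $w$. The only point to check is that a blue return still finds its subject on top. This holds because the subject was on top in the original run, at height at least $h$, and all frames of $F$ lie below height $h$.

Along $w'$, the height first drops to $h-1$ in the last round. The final components are $F$ and the blue components of $C'$. All are live, so the final configuration is live by Lem. 8. Thus $w'$ is a discharge, and minimality gives $w'=w$. ∎

## B Proof of Theorem 14

Call a position *total* if it has no blanks. In a round $C\xrightarrow{a}C'$, each component of $C'$ has a *parent* in $C$. In the notation of Lem. 7, the components of $F'$ have parent $F$, and every other component is its own parent.

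**Lemma 20.** Let $Q$ be total and $Q\xrightarrow{a}Q'$.

1. If two components of the sides of $Q'$ meet, then so do their parents.
2. Let $P=Q[F,G]$, and let $\mathcal S$ be the set of foci $Q'[F',G']$ such that $F',G'$ have parents $F,G$. If the subject of $a$ is deleted in $P$, then $\mathcal S=\{P\}$. Otherwise there is a step $P\xrightarrow{a}P'$, and $\mathcal S$ is the set of foci of $P'$.

*Proof.* (1) Consider an entry at which the components meet. If it was present in $Q$, the parents meet at it. If it is new, the parents meet at the subject of $a$.

(2) If the subject is deleted, it lies outside both $F$ and $G$. Each is then its own only child and gains no roots, so $\mathcal S=\{P\}$.

Otherwise, side 1 of $P$ takes part iff the first coordinate of the subject is in $F$. If it does, Lem. 7 gives a round of $F$ whose result consists of the children of $F$. These are components of the live configuration $Q'_1$, so the round is live by Lem. 8. If it does not, $F$ is its own only child and contains no new root. The same holds for $G$.

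So the step exists, and the components of the sides of $P'$ are the children of $F$ and $G$. Their roots are paired and ordered in $P'$ as in $Q'$. Hence $P'[F',G']=Q'[F',G']$, with either side defined exactly when the other is. ∎

Write $\mathcal R$ for $\mathcal R(e_1,e_2)$. A configuration with nonempty stack is live iff it has a live round. If neither $C_{e_j}$ is live, then $e_1\equiv e_2$, and $\mathcal R=\{P^0\}$ has no clash. If exactly one is live, then $e_1\not\equiv e_2$ and $P^0$ clashes. We may therefore assume that both are live.

**Soundness.** Suppose that no member of $\mathcal R$ clashes. Let $Q$ be reachable from $P^0$ by steps alone, without focusing. Then $Q$ is total and its sides are live. By Lem. 20 and induction on the number of steps, every focus of $Q$ is in $\mathcal R$.

Suppose $Q$ clashed on $a$. Let $F$ and $G$ be the components containing the two coordinates of its subject. They meet, and $Q[F,G]$ clashes on $a$ by Lem. 8. This is a contradiction, so no such $Q$ clashes.

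By induction, $C_{e_1}$ and $C_{e_2}$ have the same sequences of live rounds, and these lead to equal stack heights. Hence $L(C_{e_1})=L(C_{e_2})$, and $e_1\equiv e_2$ by Lem. 5.

**Completeness.** Suppose $e_1\equiv e_2$. Call $Q$ *good* if it is total and $L(Q_1)=L(Q_2)\neq\emptyset$. The position $P^0$ is good by Lem. 5. The sides of a good position have the same live rounds. Since a label determines its target, the resulting steps lead to good positions.

It suffices to show that the foci of good positions form a closed set without clashes. Let $P=Q[F,G]$ with $Q$ good. Let $a$ have a subject in $P$ and new indices fresh for $P$.

We first arrange that $a$ has the same subject in $Q$ as in $P$. This can fail only if opponent returns and the top entry of $Q$ is deleted in $P$. In that case the top frames of $Q_1$ and $Q_2$ lie outside $F$ and $G$ respectively. The two sides of $Q$ have the same discharges, and hence a common shortest discharge. Playing it leads to a good position $\bar Q$ with a shorter stack. By Lem. 9, applied to each side, $\bar Q[F,G]=P$. Replace $Q$ by $\bar Q$ and repeat as often as needed. Finally, rename the indices of $Q$ that are absent from $P$, so that the new indices of $a$ are fresh for $Q$.

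By Lem. 8, a side $P_j$ that takes part has the live round $a$ iff $Q_j$ has it. Since $Q$ is good, that condition does not depend on $j$. So $P$ does not clash on $a$.

If $P\xrightarrow{a}P'$, then at least one side takes part. Both sides of $Q$ therefore have the live round $a$, and $Q\xrightarrow{a}Q'$ with $Q'$ good. By Lem. 20(2), every focus of $P'$ is a focus of $Q'$. ∎

## C Proof of Theorem 17

An *alternating pushdown system* has rules that replace a control state and top symbol by a finite set of pairs, each consisting of a control state and a word. By [1], the set of configurations from which some finite run tree has all its leaves in a given regular set is effectively regular, in elementary time.

We also allow rules to be guarded by regular properties of the stack (cf. [5]). A guard can be implemented as an additional branch that runs a finite automaton while popping the stack. In particular, reachability of a regular set is decidable in elementary time for ordinary pushdown systems with such guards.

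Fix $e_1,e_2$ and a number $b$ for which $C_{e_1}$ and $C_{e_2}$ are $b$-small. We do not yet assume that the programs are $b$-separable. Only finitely many types, operations and abstract names can occur in their runs. So there are finitely many relevant roots and values of size at most $b$ over any finite set of locations, up to renaming of bound names.

### C.1 Executing a Round

Let $F$ be connected and $b$-small. An opponent move from $F$ *overflows* if some configuration reached from it, up to and including the next opponent configuration, is not $b$-small. Otherwise the move either diverges or yields a round $F\xrightarrow{a}F'$.

The *footprint* of the move is the set of all sets $\mathrm{fl}(r)$, where $r$ ranges over the roots of $F$ other than a frame consumed by the move. Garbage collection, packing and connectivity depend on those roots only through the footprint.

Before an overflow, at most $b(b+1)$ locations are present. Indeed, a component that has a location contains either the running term or one of the at most $b$ locations in the footprint. There are thus finitely many pairs of store and running term, up to renaming of new locations, and a repetition proves divergence. So the outcome can be computed from the store, the subject, the opponent value and the footprint. This includes the new roots, the new store and its division into components.

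It suffices to try opponent values whose integers lie in $[-b,b]$. A value with a larger integer is either discarded by the initial beta step, in which case all values have the same outcome, or it overflows. In the second case, so does a value containing the integer $b$.

### C.2 Encoding Foci

Fix a set $\Lambda$ of $2b$ locations. A *code* consists of

- a control state $(\mathcal G,s_1,s_2,Z_1,Z_2)$, where $\mathcal G$ is a set of function entries, and
- a stack of symbols $(\varphi_1,\varphi_2,Z_1,Z_2)$ above a bottom marker, where each $\varphi_j$ is a frame or $\bullet$.

All free locations are in $\Lambda$, all roots and stored values have size at most $b$, and $Z_j\subseteq\Lambda$. There are finitely many control states and symbols.

The set $Z_j$ in the control state holds the locations that have left side $j$ since the top symbol was pushed. A push stores the current sets in the new symbol and empties them in the control state. A pop adds the sets of the popped symbol to those of the control state.

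A frame $\varphi_j$ is *stale* if it mentions a location in the $Z_j$ of the control state or of a symbol strictly above it. Thus a frame is stale exactly when one of its locations has left since it was pushed. This remains true if the name of that location is later reused.

A code *represents* a focus if the stores agree, $\mathcal G$ is the set of its function entries, and its stack is obtained by reading stale frames as $\bullet$ and ignoring entries $(\bullet,\bullet)$. A finite automaton that reads the stack from the top can accumulate the sets $Z_j$. It can therefore compute footprints and check whether the two sides meet.

A step without overflow, followed by the choice of a focus, is simulated as follows. We postpone the liveness condition.

1. Pop any top symbols that read as $(\bullet,\bullet)$. Choose a subject and an opponent value. If the subject is the top symbol, pop it.
2. On each side that takes part, obtain the footprint by a regular guard and compute the outcome as in C.1. Require a round, with the same label if both sides take part.
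3. On each such side $j$, choose a component of the result. Give its new locations names in $\Lambda$ outside the old store. Make its store the new $s_j$, and add to $Z_j$ the old locations that it does not contain.
4. Add the new function entries to $\mathcal G$, blank the coordinates outside the chosen components, and drop $(\bullet,\bullet)$. Push the new frame entry, if any, blanked in the same way. Check that the sides meet.

To see that this is exact, consider an old root on a side that takes part. If it has free locations, they all lie in its component. So it belongs to the chosen component iff none of them leaves, and staleness blanks exactly the right frames of this kind.

If the root has no free locations, then it is the only root of its side, because that side is connected. It is therefore the subject. If it is a frame it has been consumed, and if it is a function it is handled in item 4.

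The same observation justifies storing $\mathcal G$ as a set. If an entry occurs at two indices, then each of its non-blank coordinates has free locations, so both copies are treated alike. Foci represented by the same code therefore have the same clashes, and their successor foci have the same codes.

A connected configuration of $e_j$ alone is encoded in the same way. We keep the same stack alphabet and ignore the other coordinate. After a round, each resulting component has a code obtained by changing the control state and pushing at most one symbol on the remaining stack.

### C.3 Testing Liveness

Define two sets of connected $b$-small configurations inductively.

- $\mathit{Fin}^-$ is defined by (F1) and (F2), using only rounds that do not overflow.
- $\mathit{Fin}^+$ has the same rules, and also contains every $F$ from which some opponent move overflows.

On codes, each definition is an alternating pushdown system with regular guards. It chooses a move and then branches to all components of the result. So membership in either set is an effectively regular property of codes.

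Call a $b$-small configuration *surely live* if all its components are in $\mathit{Fin}^-$, and *possibly live* if they are all in $\mathit{Fin}^+$. By the last paragraph of C.2, these properties of the result of a round, and their negations, can be used as regular guards.

**Lemma 21.** A surely live configuration is live, and a live $b$-small configuration is possibly live. For reachable configurations of a $b$-separable program, the three properties coincide.

*Proof.* Clearly $\mathit{Fin}^-\subseteq\mathit{Fin}$. A $b$-small member of $\mathit{Fin}$ lies in $\mathit{Fin}^+$ by induction on its derivation, since a round used in (F2) either overflows or has a $b$-small result. This proves the first claim.

For the second, repeat the two inductions in the proof of Lem. 8, the first with $\mathit{Fin}^-$ and the second with $\mathit{Fin}^+$. They use only moves played from configurations reachable from the given one, and these moves do not overflow. In particular, in the second induction the derivation for the component of the top frame cannot end with the overflow rule. Thus live implies surely live, and possibly live implies live. ∎

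**Lemma 22.** Let $P\in\mathcal R(e_1,e_2)$ with $P\neq P^0$. Then $P_j$ is a component of a live configuration reachable from $C_{e_j}$ in which the top frame of $P_j$, if there is one, is on top of the stack.

*Proof.* Given any live reachable configuration with component $P_j$, the condition on the top frame can be met by repeated use of Lem. 9.

For the rest, use induction on the construction of $\mathcal R(e_1,e_2)$. Since $P^0$ has a step, its sides are live, which starts the induction. A side that does not take part in a step is unchanged. For a side that does, take the configuration given by the induction hypothesis and rename its other indices if needed. By Lems. 7 and 8 it has the same live round. Every component of the side's result is a component of the resulting live reachable configuration. ∎

### C.4 The Procedure

Let $\mathcal A_b$ be the pushdown system of C.2, started at a code of $P^0$, with the added guard that the result on each side taking part is surely live. By Lem. 21, every simulated step is a real step. So each focus that $\mathcal A_b$ reaches is in $\mathcal R(e_1,e_2)$.

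Call a focus *undetermined* if some opponent move, on a side that takes part, either overflows or has a result that is possibly but not surely live. This is an effectively regular property of codes. At any other focus, the guards decide liveness exactly, by Lem. 21. There $\mathcal A_b$ simulates all steps, and clashing is also an effectively regular property of the code.

The procedure tries increasing values of $b$. If $\mathcal A_b$ reaches an undetermined focus, it goes on to $b+1$. Otherwise, by induction, $\mathcal A_b$ reaches a code of every member of $\mathcal R(e_1,e_2)$. The procedure then reports equivalence iff no clash is reachable. This answer is correct by Thm. 14.

Now suppose that both programs are $b$-separable. We show that no $P\in\mathcal R(e_1,e_2)$ is undetermined. For $P^0$ this follows directly from separability and Lem. 21.

For any other $P$, consider an opponent move on the side $F=P_j$. By Lem. 22, the move is available in a live reachable configuration $C$ with component $F$, so it does not overflow. Suppose that it yields a possibly live $F'$, and let $C'$ be the corresponding successor of $C$. The remaining components of $C'$ are components of $C$, so they are live. Hence $C'$ is possibly live. By Lem. 21 it is surely live, and therefore so is $F'$.

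The procedure thus halts at the latest at this $b$. Each attempt builds a fixed number of pushdown systems and automata, using a fixed number of exponentials in $b$ and the program sizes. The total time is elementary. ∎

## D Proof of Proposition 19

We must bound the sizes of roots and stored values of a finitary program $e$. Stored values range over finite types, so they are bounded. For roots, erase the names of locations, keeping their types, and define a relation $\leadsto$ on closed terms as follows.

- It contains the reduction steps, except that no store is kept. Thus $!l$ may become any value of its type, an assignment becomes $()$, and $\mathsf{ref}\ l=v\ \mathsf{in}\ e'$ becomes $e'$. A term with `_bot_` in evaluation position has no successor.
- $E[\alpha\,v]\leadsto v$, and $E[\alpha\,v]\leadsto E[u]$ for each opponent value $u$.
- A tuple value steps to each of its members, and a function value $v$ steps to $v\,u$ for each opponent value $u$.

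This relation is finitely branching. Every running term and every entry of $\Gamma$ reachable from $C_e$ is a $\leadsto$-descendant of the term $();e$. Every later frame comes from such a term, and it packs only locations that occur in it, since the store holds no functions. By König's lemma, it suffices to prove that $\leadsto$ terminates.

We use the standard reducibility argument, defining reducibility by induction on types. Constants are reducible. A tuple value is reducible if its members are. A function value $v$ is reducible if $v\,v'$ is reducible for every reducible value $v'$. At each type, the reducible non-values are generated by two rules.

- $E[\alpha\,v]$ is reducible if $v$ is terminating and $E[u]$ is reducible for all opponent values $u$.
- Any other non-value is reducible if all its successors are.

By simultaneous induction on types, reducible terms are terminating and opponent values are reducible. For the first claim, a reducible function steps only to applications to opponent values of a smaller type, and these values are reducible. Non-values are handled by an inner induction on the two rules. For the second claim, $\alpha\,v$ is reducible for reducible $v$, because $v$ is terminating and the opponent values of the result type are reducible.

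Induction on the two rules also shows that $E[e']$ is reducible whenever $e'$ is reducible and $E[v]$ is reducible for all reducible values $v$. Using this, induction on typing shows that every finitary term is reducible under any substitution of reducible values for its variables. For abstractions, we use that they are not recursive. For $!l$, we use that all function-free values are reducible. Hence $();e$ is terminating. ∎
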